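\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Short Proofs of Two Gaussian Approximations for the Penalty Level of $\ell_1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Xie's tail bound for the maximum of many sums of independent random variables, which justifies a normal quantile as the penalty level in $\ell_1$-regularized regression.
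The original proof truncates the summands and quotes a moderate deviation theorem.
Ours consists of one Taylor expansion and one contour integral, with the weight from Newman's proof of the prime number theorem.
It needs no truncation, change of measure, Berry--Esseen theorem or Stein equation.
The resulting bound holds at every threshold, saves a factor $\log p$, and has no additive remainder.
We also prove Xie's second, uniform approximation under its stated hypotheses and with a better rate, by a short arrangement of known ideas.
\end{abstract}

\begin{keyword}
penalty level\sep Gaussian approximation\sep moderate deviations\sep contour integral\sep Stein's method
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When a regression has many more covariates than observations, it is common to add an $\ell_1$ penalty to the loss.
The lasso \citep{Tib96}, the square-root lasso \citep{BCW11} and the weighted Poisson regression of \citet{JXX19} all take the form
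\[
\widehat\beta=\arg\min_{\beta\in\R^p}\{L(\beta)+\lambda\|\beta\|_1\},
\]
where $L$ is a convex loss built from $n$ observations.
Error bounds for such estimators require $\lambda$ to dominate the gradient at the true parameter $\beta^*$ \citep{BRT09,BCW11}.
Given $c>1$ and $\alpha\in(0,1)$, one therefore wants a small $\lambda$ with
\begin{equation}\label{e:goal}
\PP\big(c\nrm{\nabla L(\beta^*)}\le\lambda\big)\ge1-\alpha .
\end{equation}

\citet{Xie20} studied the case where $\nabla L(\beta^*)$ is an average of independent centered vectors, and gave two penalty levels satisfying \eqref{e:goal} asymptotically.
The first is a multiple of $\Phi^{-1}(1-\alpha/(2p))$.
It rests on Theorem~2.2 of that paper, a tail bound with small \emph{relative} error, which is our main subject.
The second is a quantile of a Gaussian maximum.
It rests on Theorem~2.6 of that paper, which is deduced there from \citet{CCK13}.

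The difficulty of the tail bound lies in a one-dimensional estimate of Cram\'er type.
Xie takes this estimate from \citet{Sak91}, after truncating the summands.
Its standard proof is the conjugate method of \citet{Cra38}; see \citet[Chapter~8]{Pet75} and \citet{DJS22}.
There one changes the measure, expands the mean and variance of the tilted sum, applies a Berry--Esseen bound to that sum, and integrates by parts to undo the tilt.
The Berry--Esseen bound in turn needs a smoothing argument or an induction; \citet{Ver26} gives streamlined versions of both.
Other proofs use Stein identities \citep{CFS13}, Wasserstein bounds of growing order \citep{FK23}, or Stein's method with tilting and a recursion \citep{CZZ26}.
These also treat dependent variables.

We replace all of these steps by one application of the residue theorem.
It expresses a tail probability through the moment generating function on a bounded vertical segment, and bounds the error by an integral over the same segment (Lemma~\ref{lem:contour}).
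Inserting the second-order Taylor expansion of that function finishes the proof.
The whole argument, including the proof of the lemma, is in \ref{app:A}, and it quotes no limit theorem.

The one-dimensional estimate is classical, and our contribution is the proof.
Its ingredients also have a history.
Lemma~\ref{lem:contour} is a truncated Perron formula whose weight and semicircles come from \citet{New80}.
Integrating along a line near the saddle point is the analytic counterpart of tilting, and was used for local limit theorems by \citet{Ric57}.
Enclosing a step function between band-limited functions is the idea behind the inequality of \citet{Pra72}, and \citet{GV81} found the extremal such functions for a truncated exponential.
We have not found Newman's weight used for moderate deviations.

Section~\ref{sec:main} states the two approximations and derives Xie's statements from them.
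Section~\ref{sec:ex} applies them to the three regressions above, and Section~\ref{sec:con} concludes.
The theorems are proved in the appendices.

\subsection{Notations}

We put $[n]=\{1,\dots,n\}$, $\E_n(\cdot)=n^{-1}\sum_{i=1}^n(\cdot)$ and $\ell=\log(2p)$.
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.
The transpose of a vector $v$ is $v'$, and $\ii$ is the imaginary unit.
We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.
The letter $C$ and the symbol $O(\cdot)$ involve constants that may depend on the constants in the hypotheses, but never on $n$, $p$ or $z$.

\section{Two Gaussian approximations for the penalty level}\label{sec:main}

Throughout, $W_1,\dots,W_n$ are independent centered random vectors in $\R^p$, and
\[
S=\frac1{\sqrt n}\sum_{i=1}^nW_i,\qquad Q=\E_n(\E W_iW_i'),\qquad Z\sim N(0,Q).
\]
If $\nabla L(\beta^*)=\E_n(W_i)$, the event in \eqref{e:goal} is $\{\nrm S\le\lambda\sqrt n/c\}$.

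\subsection{Gaussian approximation based on a contour integral}

Our only tool is the following inversion formula.
It needs no smoothness of the distribution.

\begin{lemma}\label{lem:contour}
Let $0<z\le T/2$ and write $w=z+\ii t$.
Every real random variable $X$ with $\E e^{zX}<\infty$ satisfies
\[
\left|\Big(1+\frac{z^2}{T^2}\Big)\PP(X>0)-\frac1{2\pi}\int_{-T}^T\Big(1-\frac{t^2}{T^2}\Big)\frac{\E e^{wX}}{w}\,dt\right|
\lesssim\frac1T\int_{-T}^T|\E e^{wX}|\,dt .
\]
\end{lemma}

The lemma and the main theorem below are proved in \ref{app:A}.

\begin{theorem}\label{thm:tail}
Suppose that $\E_n(\E W_{ij}^2)=\theta^2>0$ and $\E e^{t_1|W_{ij}|}\le K$ for all $i\in[n]$ and $j\in[p]$, where $t_1>0$ and $K<\infty$.
Then for all $n,p\ge1$ and all $z>0$,
\begin{equation}\label{e:tail}
\PP(\nrm S\le\theta z)\ge1-2p\,\bar\Phi(z)\exp\Big(\frac{C(1+z)^3}{\sqrt n}\Big),
\end{equation}
where $C$ depends only on $\theta t_1$ and $K$.
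\end{theorem}

\begin{remark}\label{rem:xie}
Theorem~2.2 of \citet{Xie20} has the same hypotheses.
For a positive constant $C_0$ and $C_0\sqrt{\log p}\le z=o(n^{1/6}(\log p)^{-1/3})$, it asserts that
\begin{equation}\label{e:xie}
\begin{split}
\PP(\nrm S\le z)\ge1&-2p\,\bar\Phi(z)\Big(1+O(1)\frac{(z-p^{-3}\log p)^3\log p}{\sqrt n}\Big)\\
&\qquad\times\Big(1+\frac{O(1)\log p}{p^3\bar\Phi(z)}\Big)-\frac{Cn}{p^2},
\end{split}
\end{equation}
where each $O(1)$ is a positive constant.
We check that \eqref{e:tail} contains this.

For bounded $p$, the last term makes \eqref{e:xie} trivial once $C$ is large.
So assume $p\ge3$ and $1\le z=O(n^{1/6})$.
The exponential in \eqref{e:tail} is then at most $1+O(1)z^3/\sqrt n$, and $z\le2(z-p^{-3}\log p)$.
Hence, for every $C_0$, the right side of \eqref{e:xie} is a lower bound for $\PP(\nrm S\le\theta z)$.
This is the form needed for the penalty level, and it gives \eqref{e:xie} whenever $\theta\le1$.

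If $\theta>1$, then \eqref{e:xie} holds as printed with $C_0=\sqrt6\,\theta$.
Indeed, \eqref{e:tail} at $z/\theta$ gives $\PP(\nrm S>z)=O(pe^{-z^2/(2\theta^2)})=O(p^{-2})$.
In this case some restriction on $C_0$ is necessary.
For independent $N(0,\theta^2)$ entries, $p=n$ and $z=\sqrt{2\theta\log p}$, the left side of \eqref{e:xie} tends to $0$ and the right side tends to $1$.
\end{remark}

Now take $z=\Phi^{-1}(1-\alpha/(2p))$ in \eqref{e:tail}.
Then $2p\bar\Phi(z)=\alpha$ and $0<z\le\sqrt{2\log(2p/\alpha)}$, which gives the following.

\begin{corollary}\label{cor:1}
Let $\nabla L(\beta^*)=\E_n(W_i)$ with $W_i$ as in Theorem~\ref{thm:tail}, and put $\widehat\lambda_1=c\theta n^{-1/2}\Phi^{-1}(1-\alpha/(2p))$.
Then
\[
\PP\big(c\nrm{\nabla L(\beta^*)}\le\widehat\lambda_1\big)\ge1-\alpha\exp\Big(\frac{C(\log(2p/\alpha))^{3/2}}{\sqrt n}\Big).
\]
For fixed $\alpha$, the right side is $1-\alpha(1+o(1))$ if $\log p=o(n^{1/3})$.
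\end{corollary}

Corollary~2.4 of \citet{Xie20} has the power $5/2$ of $\log p$, and correspondingly requires $\log p=o(n^{1/5})$.

\subsection{Gaussian approximation based on Stein's method}

The second approximation needs only fourth moments.
Put $M_2^2=\max_{j\in[p]}Q_{jj}$.
The next theorem is proved in \ref{app:B}.

\begin{theorem}\label{thm:unif}
Suppose that $M_2^2\ge c_1>0$ and $\E_n(\E\nrm{W_i}^4)\le C_2$.
Then
\[
\sup_{z\in\R}\big|\PP(\nrm S\le z)-\PP(\nrm Z\le z)\big|\le C\Big(\frac{\ell^7}{n}\Big)^{1/6},
\]
where $C$ depends only on $c_1$ and $C_2$.
\end{theorem}

\begin{remark}
Since $\min\{1,x^{1/6}\}\le x^{1/8}$, the left side is at most $C\{n^{-1/8}(\log(2pn/\gamma))^{7/8}+\gamma\}$ for every $\gamma\in(0,1)$.
This is Theorem~2.6 of \citet{Xie20}.
That theorem bounds only the largest variance from below, whereas the result of \citet{CCK13} quoted in its proof needs a lower bound on every $Q_{jj}$.
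Theorem~\ref{thm:unif} covers the hypothesis as stated.
\end{remark}

\begin{remark}
The ideas in \ref{app:B} are known.
Smoothing the maximum and interpolating follows \citet{CCK13}.
The symmetry that removes the third-order term appears in \citet{FK22}, and with the trapezoidal rule in \citet{CCKK26}; \citet{Koi21} has a similar comparison bound.
Lemma~\ref{lem:anti} is due to \citet[Propositions~3 and~5]{Vij26}, who builds on \citet{Naz03} and obtains the rate above for sub-exponential coordinates.
The second half of our proof of that lemma is Vijaykumar's.
The first half is shortened so that it needs neither surface measure nor a splitting of the coordinates by variance.
\end{remark}

\begin{corollary}\label{cor:2}
Let $\nabla L(\beta^*)=\E_n(W_i)$ with $W_i$ as in Theorem~\ref{thm:unif}.
Choose $z_{1-\alpha}$ with $\PP(\nrm Z\le z_{1-\alpha})=1-\alpha$, and put $\widehat\lambda_2=cn^{-1/2}z_{1-\alpha}$.
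Then
\[
\big|\PP\big(c\nrm{\nabla L(\beta^*)}\le\widehat\lambda_2\big)-(1-\alpha)\big|\le C(\ell^7/n)^{1/6}.
\]
\end{corollary}

\section{Examples}\label{sec:ex}

Let $x_1,\dots,x_n\in\R^p$ be fixed, with $\E_n(x_{ij}^2)=1$ for every $j$.
Let $\epsilon_1,\dots,\epsilon_n$ be independent with mean $0$ and variance $1$.
We assume that $\E e^{t_1|x_{ij}\epsilon_i|}\le K$ when using $\widehat\lambda_1$, and that $\E_n(\nrm{x_i}^4\E\epsilon_i^4)\le C_2$ when using $\widehat\lambda_2$.
For simulations in these three models, see \citet{Xie20}.

\subsection{Example 1: Lasso}

Let $y_i=x_i'\beta^*+\sigma\epsilon_i$ and $L(\beta)=\E_n((y_i-x_i'\beta)^2)/2$.
Both corollaries apply with $W_i=-\sigma x_i\epsilon_i$, $\theta=\sigma$ and $Q=\sigma^2\E_n(x_ix_i')$.

\subsection{Example 2: Square-root lasso}

In the same model let $L(\beta)=\{\E_n((y_i-x_i'\beta)^2)\}^{1/2}$.
Then $\nabla L(\beta^*)=\E_n(W_i)/s$, where $W_i=-x_i\epsilon_i$ and $s^2=\E_n(\epsilon_i^2)$.
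The vectors $W_i/s$ are in general dependent, so we apply the theorems to the $W_i$, with $\theta=1$.
Fix $\tilde c\in(1,c)$.
If $s\ge\tilde c/c$, then $\tilde c\nrm{\nabla L(\beta^*)}\le c\nrm S/\sqrt n$.
So the lower bounds in both corollaries hold for $\PP(\tilde c\nrm{\nabla L(\beta^*)}\le\widehat\lambda_k)$, $k=1,2$, after subtracting $\PP(s<\tilde c/c)$.
By Chebyshev's inequality this loss is $O(1/n)$ when $\E_n(\E\epsilon_i^4)$ is bounded.

\subsection{Example 3: Weighted Poisson regression}

Let the $y_i$ be independent Poisson variables with means $\mu_i=e^{x_i'\beta^*}$, and let $L(\beta)=2\E_n(y_ie^{-x_i'\beta/2}+e^{x_i'\beta/2})$.
Put $\epsilon_i=(y_i-\mu_i)/\sqrt{\mu_i}$.
Both corollaries apply with $W_i=-x_i\epsilon_i$, $\theta=1$ and $Q=\E_n(x_ix_i')$.

\section{Conclusion}\label{sec:con}

The normal-quantile penalty level can be justified by Taylor's formula and the residue theorem.
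Independence enters only through the expansion \eqref{e:mgf}, so the proof applies to any gradient whose coordinates satisfy that expansion.
The intermediate estimate \eqref{e:cramer} is two-sided.
It therefore also proves Cram\'er's classical bound $O((1+z^3)/\sqrt n)$ on the relative error for $0<z\le n^{1/6}$.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm:tail}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:contour}]
Fix $x\in\R$ and integrate
\[
\frac1{2\pi\ii}\Big(1+\frac{(w-z)^2}{T^2}\Big)\frac{e^{wx}}{w}
\]
along the segment from $z-\ii T$ to $z+\ii T$.
Close the path with half of the circle $w=z+Te^{\ii\vartheta}$, taking the left half if $x>0$ and the right half otherwise.
The pole $w=0$ is enclosed exactly when $x>0$, and it then contributes $1+z^2/T^2$.
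On the arc, with $y=Tx$,
\[
\Big|1+\frac{(w-z)^2}{T^2}\Big|=2|\cos\vartheta|,\qquad|w|\ge\frac T2,\qquad|e^{wx}|=e^{zx-|y\cos\vartheta|}.
\]
Using $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, and writing $w=z+\ii t$ again, we get
\begin{equation}\label{e:point}
\begin{split}
&\left|\Big(1+\frac{z^2}{T^2}\Big)1_{\{x>0\}}-\frac1{2\pi}\int_{-T}^T\Big(1-\frac{t^2}{T^2}\Big)\frac{e^{wx}}w\,dt\right|\\
&\qquad\le\frac4\pi e^{zx}\int_0^{\pi/2}e^{-|y|\sin u}\sin u\,du\le\pi e^{zx}\min\{1,y^{-2}\}.
\end{split}
\end{equation}
On the other hand,
\begin{equation}\label{e:kernel}
\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)^2e^{wx}\,dt=e^{zx}\,\frac{4(y-\sin y)}{y^3}.
\end{equation}
The last fraction, read as $2/3$ at $y=0$, is continuous, positive, and asymptotic to $4y^{-2}$ as $|y|\to\infty$.
So \eqref{e:point} is at most an absolute constant times \eqref{e:kernel}.
Put $x=X$ and take expectations.
Fubini's theorem applies because $|e^{wX}|=e^{zX}$ and $|w|\ge z$.
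\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $j$ and a sign, and put $X_i=\pm W_{ij}/\theta$ and $Y=n^{-1/2}\sum_iX_i$.
By a union bound over the $2p$ choices, it suffices to show that
\begin{equation}\label{e:one}
\PP(Y>z)\le\bar\Phi(z)\exp\big(C(1+z)^3/\sqrt n\big).
\end{equation}

We first expand the moment generating function.
For complex $u$ with $|u|\le\theta t_1/2$, the inequality $|e^v-1-v-v^2/2|\le|v|^3e^{|v|}$ gives
\[
\E e^{uX_i}=1+\tfrac12u^2\E X_i^2+O(|u|^3).
\]
Since $\E X_i^2=O(1)$, this equals $\exp(\frac12u^2\E X_i^2+O(|u|^3))$ on a smaller disc, uniformly in $i$.
Take $u=w/\sqrt n$ and multiply over $i$.
For $\delta=B/\sqrt n$, with $B$ large enough in terms of $\theta t_1$ and $K$, we obtain
\begin{equation}\label{e:mgf}
\E e^{wY}=e^{w^2/2+r(w)},\qquad|r(w)|\le\delta|w|^3\quad\text{for }|w|\le1/\delta.
\end{equation}

Next let $T=1/(8\delta)$ and $0<z\le T/2$.
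For $w=z+\ii t$ with $|t|\le T$,
\[
\E e^{w(Y-z)}=e^{-(z^2+t^2)/2+r(w)},\qquad|r(w)|\le2\delta(z^3+|t|^3)\le2\delta z^3+t^2/4.
\]
A standard normal variable $G$ satisfies the same identity with $r=0$.
Apply Lemma~\ref{lem:contour} to $Y-z$ and to $G-z$, and subtract.
Since $1+z^2/T^2\ge1$ and $|e^r-1|\le|r|e^{|r|}$,
\begin{align*}
|\PP(Y>z)-\bar\Phi(z)|
&\lesssim\int_{-T}^Te^{-(z^2+t^2)/2+|r(w)|}\Big(\frac{|r(w)|}{|w|}+\frac1T\Big)dt\\
&\lesssim\delta\,\phi(z)e^{2\delta z^3}\int_\R(1+z^2+t^2)e^{-t^2/4}\,dt .
\end{align*}
We have $\phi(z)\le(1+z)\bar\Phi(z)$, as follows by integrating $-\frac d{du}\frac{\phi(u)}{1+u}\le\phi(u)$ over $[z,\infty)$.
Hence, for an absolute constant $A$,
\begin{equation}\label{e:cramer}
\Big|\frac{\PP(Y>z)}{\bar\Phi(z)}-1\Big|\le A\delta(1+z)^3e^{2\delta z^3},\qquad0<z\le\frac1{16\delta}.
\end{equation}
Because $1+ae^b\le e^{a+b}$ for $a,b\ge0$, this proves \eqref{e:one} in the same range.

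For $z>1/(16\delta)$ we have $\bar\Phi(z)\ge\phi(1+z)\ge e^{-2(1+z)^2}\ge e^{-32\delta(1+z)^3}$.
The right side of \eqref{e:one} is then at least $1$, provided $C\ge32B$.
\end{proof}

\section{Proof of Theorem \ref{thm:unif}}\label{app:B}

We need two lemmas.
The first shows that the distribution function $F(z)=\PP(\nrm Z\le z)$ is Lipschitz.

\begin{lemma}[\citealp{Vij26}]\label{lem:anti}
For all $z\in\R$ and $\eps>0$, we have $F(z+\eps)-F(z)\lesssim\eps\ell/M_2$.
\end{lemma}

\begin{proof}
Since $F$ vanishes on $(-\infty,0]$ and is right-continuous, we may assume $z>0$.
We first show that every centered Gaussian vector $(Y_1,\dots,Y_{2p})$ satisfies
\begin{equation}\label{e:scale}
\PP\big(z<\max_jY_j\le z+\eps\big)\lesssim\eps\ell/z .
\end{equation}
Discard the coordinates of variance zero; if none is left, there is nothing to prove.
Write $Y_j=\sigma_jG_j$ with $\sigma_j>0$ and $G_j$ standard normal, and put $a_j=z/\sigma_j$.
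Let $J$ be the least index maximizing $G_j-a_j$.
The event in \eqref{e:scale} implies $a_J<G_J\le(1+\eps/z)a_J$.

Fix $j$ and condition on the residuals $G_k-\E(G_jG_k)G_j$, which are independent of $G_j$.
Every difference $G_j-G_k$ is then a nondecreasing function of $G_j$.
So the event $\{J=j,\ G_j>a_j\}$ is, up to an endpoint, $\{G_j>b\}$ for some $b\in[a_j,\infty]$.
The conditional probability of $\{J=j,\ a_j<G_j\le(1+\eps/z)a_j\}$ is therefore at most
\[
\frac\eps z\,a_j\phi(b)=\frac\eps z\int_b^\infty a_ju\,\phi(u)\,du\le\frac\eps z\int_b^\infty u^2\phi(u)\,du .
\]
Averaging and summing over $j$ bounds the left side of \eqref{e:scale} by $(\eps/z)\E G_J^2$.
By Jensen's inequality, $\E G_J^2\le4\log\sum_j\E e^{G_j^2/4}\lesssim\ell$.
This proves \eqref{e:scale}.

Now rescale and reorder so that $\E Z_1^2=M_2^2=1$.
Write $Z_j=v_jZ_1+R_j$, where $|v_j|\le1$ and $R$ is independent of $Z_1$.
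Conditioning on $Z_1=zu$ gives
\[
F(z)=\int_{-1}^1z\phi(zu)H_u(z)\,du,\qquad H_u(z)=\PP\Big(\max_{j,\pm}\frac{\pm R_j}{1\mp uv_j}\le z\Big).
\]
Since $\phi((z+\eps)u)\le\phi(zu)\le1$, \eqref{e:scale} yields
\[
F(z+\eps)-F(z)\le\int_{-1}^1\big\{\eps+z\big(H_u(z+\eps)-H_u(z)\big)\big\}\,du\lesssim\eps\ell.\qedhere
\]
\end{proof}

The second lemma compares smooth functions of $S$ and $Z$.
It uses Nemirovski's inequality \citep[Lemma~14.24]{BvdG11}: independent square-integrable vectors $\eta_1,\dots,\eta_n$ in $\R^m$ satisfy
\begin{equation}\label{e:nem}
\E\Big\|\sum_i(\eta_i-\E\eta_i)\Big\|_\infty\le\Big(8\log(2m)\sum_i\E\nrm{\eta_i}^2\Big)^{1/2}.
\end{equation}
Put $N_k(f)=\sup_x\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}f(x)|$, $\xi_i=W_i/\sqrt n$ and $\kappa=\sum_i\E\nrm{\xi_i}^4$.
Note that $\kappa\le C_2/n$.

\begin{lemma}\label{lem:smooth}
Every smooth compactly supported $h:\R^p\to\R$ satisfies
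\[
|\E h(S)-\E h(Z)|\lesssim N_2(h)\sqrt{\kappa\ell}+N_4(h)\kappa .
\]
\end{lemma}

\begin{proof}
Let $(\xi_i^*)$ be an independent copy of $(\xi_i)$, and put $D_i=\xi_i-\xi_i^*$.
Exchanging $\xi_i$ and $\xi_i^*$ shows that $(S,D_i)$ and $(S-D_i,-D_i)$ have the same law.
So for smooth $f$ with bounded derivatives,
\begin{align*}
\E[\xi_i'\nabla f(S)]=\E[D_i'\nabla f(S)]
&=\tfrac12\E\big[D_i'\big(\nabla f(S)-\nabla f(S-D_i)\big)\big]\\
&=\tfrac12\E\int_0^1q_i(u)\,du,
\end{align*}
where $q_i(u)=D_i'\nabla^2f(S-uD_i)D_i$.
By the trapezoidal rule, the integral differs from $(q_i(0)+q_i(1))/2$ by at most $N_4(f)\nrm{D_i}^4/12$.
The same exchange gives $\E q_i(1)=\E q_i(0)$.
Summing over $i$, with $V=\frac12\sum_iD_iD_i'$, we find
\[
\big|\E\big[S'\nabla f(S)-\tr(V\nabla^2f(S))\big]\big|\lesssim N_4(f)\kappa .
\]
Now $\E V=Q$, and \eqref{e:nem} with $m=p^2$ gives $\E\max_{j,k}|V_{jk}-Q_{jk}|\lesssim\sqrt{\kappa\ell}$.
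Hence
\begin{equation}\label{e:stein}
\big|\E\big[S'\nabla f(S)-\tr(Q\nabla^2f(S))\big]\big|\lesssim N_2(f)\sqrt{\kappa\ell}+N_4(f)\kappa .
\end{equation}

Put $f_s(x)=\E h(sx+\sqrt{1-s^2}\,Z)$ for $0\le s\le1$.
Then $f_0=\E h(Z)$, $f_1=h$ and $N_k(f_s)\le s^kN_k(h)$.
For $0<s<1$, Gaussian integration by parts gives
\[
\partial_sf_s(x)=s^{-1}\big\{x'\nabla f_s(x)-\tr(Q\nabla^2f_s(x))\big\}.
\]
Apply \eqref{e:stein} to $f_s$, divide by $s$, and integrate over $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We may assume that $\rho=(\ell^7/n)^{1/6}\le1$.
Put $\eps=\rho/\ell$ and $b=\ell/\eps$.
Fix a smooth $g:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
For $z\in\R$ define $h=\psi\circ U$, where
\[
U(x)=\sum_{j=1}^p(e^{bx_j}+e^{-bx_j}),\qquad\psi(u)=g\Big(\frac{\log u-bz}{\ell}\Big).
\]
From $b\nrm x\le\log U(x)\le b\nrm x+\ell$ we get
\[
1_{\{\nrm x\le z\}}\le h(x)\le1_{\{\nrm x\le z+2\eps\}}.
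\]

For $1\le k\le4$ we have $|\psi^{(k)}(u)|\lesssim u^{-k}/\ell$, and the absolute values of the $k$th partial derivatives of $U$ sum to at most $b^kU$.
The chain rule therefore gives $N_k(h)\lesssim b^k/\ell$.
Since $b^2/\sqrt{\ell n}=\rho$, Lemma~\ref{lem:smooth} yields $|\E h(S)-\E h(Z)|\le C(\rho+\rho^2)$.
Using this at $z$ and at $z-2\eps$, we obtain
\[
F(z-2\eps)-C\rho\le\PP(\nrm S\le z)\le F(z+2\eps)+C\rho .
\]
By Lemma~\ref{lem:anti}, $|F(z\pm2\eps)-F(z)|\lesssim\rho/\sqrt{c_1}$, and the theorem follows.
\end{proof}

\end{document}
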